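\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Gap}{\mathcal G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title{The Optimal Dimension-Free Rate of Bi-level Interactive\\ Inverse Reinforcement Learning Is $\widetilde\Theta(K^{-2/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In interactive inverse reinforcement learning (IIRL), a learner fits a reward model to an expert whose behavior reacts to the learner. Mao, Liu, Xu and Zhu cast IIRL as a bi-level problem and state the rate $\mathcal O(K^{-1/2})$ for the squared hypergradient after $K$ rounds of interaction. We prove the rate $\mathcal O(K^{-2/3}\log^2K)$ for a single-loop algorithm that uses nine interactions per round. The constant is independent of the parameter dimensions, the state and action spaces, and the expert's reward, which need not belong to the model. The algorithm measures the expert's reaction by slightly perturbing the reward that the learner acts on. We also prove that, on the unit ball of $\R^n$, every learner with $N$ interactions has worst-case error $\Omega(\min\{n/N,N^{-2/3}\})$. Our rate is therefore the best dimension-free rate, up to the logarithm.
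\end{abstract}

\section{Introduction}
Inverse reinforcement learning (IRL) explains observed behavior by a reward function \cite{ng,ziebart}. In the classical problem, the demonstrations do not depend on the learner. This fails when the two agents share an environment: a pedestrian walks differently in front of a cautious vehicle and an aggressive one.

Mao, Liu, Xu and Zhu \cite{mao} formulate such interactive IRL (IIRL) as a bi-level problem. The lower level fits the expert's reward, and the upper level tunes the reward that the learner acts on. Their main result \cite[Theorem 6.3]{mao} states that a double-loop algorithm, BISIRL, has average squared hypergradient $\mathcal O(K^{-1/2})$ after $K$ rounds, with constants that grow polynomially in the parameter dimensions. For a hypergradient of norm $\epsilon$, this amounts to $\mathcal O(\epsilon^{-4})$ rounds and $\mathcal O(\epsilon^{-5})$ policy computations.

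The usual way to go faster is variance reduction, which evaluates one sample at two parameters or reweights it by a likelihood ratio. Neither is available in IIRL. The law of a trajectory changes with the learner's parameter, and the likelihood ratio depends on the unknown reward of the expert. We overcome this obstacle and determine the optimal exponent.

\textbf{Contribution statement.} We make three contributions.

First, we estimate the hypergradient, including the expert's reaction, from a constant number of trajectories. We do the same for its increment between two iterates. The biases decay exponentially in a parameter $J$, while the norms grow only as $J$ and $J^2$. No dimension factor appears, and no state has to be revisited.

Second, we prove the rate $\mathcal O(1/K+(bK)^{-2/3}\log^2(2bK))$ for batch size $b$ (Theorem \ref{upper}). Hence $\widetilde{\mathcal O}(\epsilon^{-3})$ interactions and policy computations suffice. We need two derivatives of the learner's model and three of the expert's, in place of four of each.

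Third, we prove a lower bound that matches this rate up to the logarithm (Theorem \ref{lower}). It holds on the unit ball, for learners with unlimited computation who know everything except the expert's reward.

\section{Related work}
Rates in this section refer to the squared gradient norm after $N$ samples.

\textbf{IIRL and bi-level RL.} Cooperative IIRL is studied in \cite{hadfield,buning}, and the general formulation is due to \cite{mao}. When the follower's reward is known, Gaur et al.\ \cite{gaur} obtain $\widetilde{\mathcal O}(N^{-1/2})$ for bi-level RL; unlike us, they also account for training the policies. The hypergradient estimator of \cite{thoma} needs repeated visits to a state, and that of \cite{kudo} needs the follower's policy and value functions. Kusaka et al.\ \cite{kusaka} treat an unknown follower reward that is linear in known features, and prove identifiability and consistency results. We allow any bounded reward.

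\textbf{Bi-level optimization.} The rate $\widetilde{\mathcal O}(N^{-2/3})$ is known when the sampling law is fixed and each sample is a smooth function that can be evaluated at several points \cite{khanduri,yang}. With only noisy gradients from fresh samples, the optimal rate is slower than $N^{-1/2}$ at every finite order of lower-level smoothness \cite{pan,wu}. For general decision-dependent distributions, Liu et al.\ \cite{liu} obtain $\mathcal O((n^2/N)^{4/9})$ in dimension $n$ under a Lipschitz Hessian. Our update combines the three-variable scheme of \cite{dagreou} with the momentum of \cite{storm}, as in \cite{yang}. Estimating an increment by a derivative at a random intermediate point comes from \cite{shen,arj20}.

\textbf{Differentiation by perturbation.} Obtaining a whole gradient from one perturbation direction is the idea of \cite{domke,scellier}. Holomorphic and multi-point versions appear in \cite{laborieux,zucchet}, and Chebyshev differences in \cite{wu}. We show that the expert's reaction is holomorphic in the \emph{reward}, with a radius that depends only on the horizon. High-order differences thus apply even when the reward models have few derivatives.

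\textbf{Lower bounds.} The $N^{-2/3}$ lower bounds of \cite{arj20,arj23} concern local derivative oracles on unbounded domains. They do not apply to a learner who knows the reward models globally and sees whole trajectories. We borrow the principle of revealing one coordinate at a time from that literature, and the embedding of discrete local search in a continuous landscape from \cite{vavasis,hubacek}.

\section{Model and problem statement}
\textbf{Markov game.} The game has measurable state space $S$, joint action space $A=A_l\times A_e$ with a finite reference measure, initial law $P_0$, transition kernel $P$, horizon $H$ and discount $\gamma\in(0,1]$. The rewards $r_l$ of the learner and $r_e$ of the expert are bounded and measurable. Following \cite[Appendix B]{mao}, two rewards with sum $u$ induce the joint policy $\pi[u]$ defined by $V_H^u=0$ and
\[
Q_h^u=u+\gamma PV_{h+1}^u,\qquad V_h^u(s)=\ln\int_Ae^{Q_h^u(s,a)}da,\qquad \pi_h[u](a|s)=e^{Q_h^u(s,a)-V_h^u(s)}.
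\]
For a bounded scalar or vector function $g$ on $S\times A$ and a trajectory $\zeta$, put $g(\zeta)=\sum_{h<H}\gamma^hg(s^h,a^h)$. Define
\[
\Psi(u)=\E_{P_0}V_0^u,\qquad \Phi(u,g)=\E^{\pi[u]}g(\zeta),\qquad \dot\Phi(u;c,g)=\tfrac{d}{dt}\Phi(u+tc,g)\big|_{t=0}.
\]

\textbf{Knowledge of the learner.} The learner knows $r_l$ but not $r_e$. As in \cite{mao}, it can compute and simulate $\pi[u]$ for a known $u$. In one \emph{interaction}, it chooses a bounded reward $r$ to act on and observes one trajectory of $\pi[r+r_e]$. For $r=r_{\theta_l}$, this is how we formalize the demonstrations $D_{\theta_l,r_e}$ of \cite{mao}. BISIRL interacts only through its current model reward, whereas we also use small perturbations of that reward. Corollary \ref{access} treats two more restrictive forms of access.

\section{Problem formulation}
Write $x$ and $y$ for the parameters $\theta_l$ and $\theta_e$ of \cite{mao}. They range over the closed unit balls $\Theta_l\subset\R^n$ and $\Theta_e\subset\R^m$. The learner's reward model is $r_x$ and the expert's is $r_y$.

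\textbf{Lower-level optimization.} The expected regularized negative log-likelihood is
\begin{align}
L(x,y)&=-\E^{\pi[r_x+r_e]}\sum_{h<H}\gamma^h\ln\pi_h[r_x+r_y](a^h|s^h)+\tfrac\lambda2\|y\|^2\nonumber\\
&=\Psi(r_x+r_y)-\Phi(r_x+r_e,\,r_x+r_y)+\tfrac\lambda2\|y\|^2,\label{L}
\end{align}
where the second line follows by telescoping the values $V_h$. Its gradient in $y$ is the expectation of the one in \cite[Lemma 5.1]{mao}. Let $y^*(x)$ minimize $L(x,\cdot)$ over $\Theta_e$.

\textbf{Upper-level optimization.} With $f(x,y)=-\Phi(r_x+r_y,r_l)$, the problem is
\[
\min_{x\in\Theta_l}F(x),\qquad F(x)=f(x,y^*(x)).
\]
We measure stationarity by $\Gap(x)=\dist(0,\nabla F(x)+\mathcal N_{\Theta_l}(x))$, where $\mathcal N$ is the normal cone. At interior points this is $\|\nabla F(x)\|$, the quantity used in \cite{mao}.

\textbf{Remark on two corrections.} The analysis in \cite{mao} ignores the boundary, and it holds the demonstrations fixed when differentiating in $x$. Both points matter. Take one state, $H=1$, $a_l,a_e\in\{\pm1\}$, and
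\[
r_x=xa_l,\qquad r_y=y(a_l+a_e),\qquad r_e=0,\qquad r_l=a_l+(1+\lambda)a_e.
\]
Then $y^*\equiv0$ and $F(x)=-\tanh x$. Since $|F'|$ is bounded away from zero on $[-1,1]$, the normal cone is necessary. At $x=0$, the hypergradient formula with fixed demonstrations gives $-1+(2+\lambda)/(2+\lambda)=0$, although $F'(0)=-1$. Our results concern the true gradient of $F$.

\section{Algorithm}
The lemmas of this section use the assumptions and the constants $G,\mu,C$ of Section \ref{results}. Fix a perturbation size $0<\varrho\le 1/(2H(H+1))$ and an integer $J\ge1$.

\subsection{Update directions}
Put $R=eH^2(H+1)G^2/\mu$. The iterate $w=(x,y,v)$ lies in $\mathcal W=\Theta_l\times\Theta_e\times\{v\in\R^m:\|v\|\le R\}$. Define
\[
\D(w)=(\D_x,\D_y,\D_v)=\big(\nabla_xf-\nabla^2_{xy}L\,v,\ \ \nabla_yL,\ \ \nabla^2_{yy}L\,v-\nabla_yf\big),
\]
and let $v^*(x)=[\nabla^2_{yy}L]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$.

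\begin{lemma}\label{field}
Let $\bar u=r_x+r_y$, $u^e=r_x+r_e$ and $c=\langle\nabla r_y,v\rangle$. Then
\begin{align*}
\D_x&=\dot\Phi(u^e;c,\nabla r_x)-\dot\Phi(\bar u;c+r_l,\nabla r_x),\\
\D_y&=\Phi(\bar u,\nabla r_y)-\Phi(u^e,\nabla r_y)+\lambda y,\\
\D_v&=\dot\Phi(\bar u;c+r_l,\nabla r_y)+\Phi(\bar u,\nabla^2r_yv)-\Phi(u^e,\nabla^2r_yv)+\lambda v.
\end{align*}
Moreover, $\|v^*(x)\|\le R$ and $\nabla F(x)=\D_x(x,y^*(x),v^*(x))$. The maps $\D,y^*,v^*,\nabla F$ are $\ell$-Lipschitz for some $\ell\le C$.
\end{lemma}
The first term of $\D_x$ is the expert's reaction. It is a vector in $\R^n$, but it involves only one perturbation direction, $c$.

\subsection{Estimators}
Let $\vartheta_j=(2j-1)\pi/(2J)$ for $1\le j\le2J$. A \emph{random node} is an index $j$ drawn with probability $(2J\sin(\vartheta_j/2))^{-2}$. Given $u,c,g$ and a bound $M\ge\|c\|_\infty$, a \emph{probe} draws a random node and returns
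\[
(-1)^{j+1}\frac{JM}{\varrho}\,g(\zeta),\qquad \zeta\sim\pi\big[u+\varrho\sin(\vartheta_j)\,c/M\big].
\]
It returns $0$ if $M=0$.

\begin{lemma}\label{probe}
A probe has norm at most $JMH\|g\|_\infty/\varrho$. Its mean is within $e2^{-J}JMH\|g\|_\infty/\varrho$ of $\dot\Phi(u;c,g)$.
\end{lemma}

Let $M_0=G(R+1)$. For a node $j$, replace each term $\dot\Phi(u;c',g)$ in Lemma \ref{field} by
$(-1)^{j+1}(JM_0/\varrho)\,\Phi(u+\varrho\sin(\vartheta_j)c'/M_0,\,g)$.
After absorbing coefficients into $g$ and padding with zeros, the result has the form
\begin{equation}\label{seven}
\D^j(w)=(0,\lambda y,\lambda v)+\sum_{i=1}^7\Phi(u_i(w),g_i(w)).
\end{equation}
Three of the $u_i$ contain $r_e$ and are sampled by interaction. The other four are simulated. Each of the following estimators starts by drawing a random node $j$.
\begin{itemize}
\item $\hat\D(w)$ is \eqref{seven} with each expectation replaced by one trajectory.
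\item $\hat\Delta(w,w')$ is $(0,\lambda(y'-y),\lambda(v'-v))$ plus two terms for each $i$, where primes denote evaluation at $w'$. The first is $(g_i'-g_i)(\zeta)$ with $\zeta\sim\pi[u_i']$. The second is a probe, with its own random node, of
\[
\big(u_i+\tau(u_i'-u_i),\ u_i'-u_i,\ g_i\big),\qquad \tau\sim\mathrm{Unif}[0,1],\quad M=(2G+1)\|w'-w\|.
\]
\end{itemize}
The unknown $r_e$ cancels in $u_i'-u_i$, so the learner can carry out all these probes.

\begin{lemma}\label{est}
For $w,w'\in\mathcal W$, we have $\|\hat\D(w)\|\le CJ$ and $\|\hat\Delta(w,w')\|\le CJ^2\|w'-w\|$. Their means are within $CJ^22^{-J}$ of $\D(w)$ and $\D(w')-\D(w)$, respectively.
\end{lemma}

\begin{algorithm}[h]
\caption{Single-loop IIRL with reward probes}\label{alg}
\begin{algorithmic}
\STATE Choose $w_0\in\mathcal W$. Let $d_0$ be the average of $b_0$ independent copies of $\hat\D(w_0)$.
\FOR{$k=0,\dots,K-1$}
\STATE $w_{k+1}=\Pi_{\mathcal W}\big(x_k-\alpha d_k^x,\ y_k-\eta d_k^y,\ v_k-\eta d_k^v\big)$
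\STATE Let $\bar\Delta$ and $\bar\D$ be averages of $b$ independent copies of $\hat\Delta(w_k,w_{k+1})$ and $\hat\D(w_{k+1})$.
\STATE $d_{k+1}=(1-\beta)(d_k+\bar\Delta)+\beta\bar\D$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analytical result}\label{results}
\begin{assumption}\label{smooth}
The model $r_x$ is $C^2$ in $x$, and $r_y$ is $C^3$ in $y$. These models, their derivatives up to these orders, and $r_l$ are uniformly bounded in operator norm by some $G\ge1$.
\end{assumption}
\begin{assumption}\label{convex}
For every $x\in\Theta_l$, the function $L(x,\cdot)$ is $\mu$-strongly convex on $\Theta_e$ and has an interior minimizer.
\end{assumption}
Assumption \ref{smooth} is weaker than the bounded $C^4$ condition of \cite{mao}. Assumption \ref{convex} makes explicit what their proof uses, namely strong convexity with $\mu=\lambda$ and the unconstrained optimality condition behind their Lemma 5.2.

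In the upper bounds, $C$ denotes quantities bounded by a polynomial in $H,G,\lambda,1/\mu,1/\varrho$. They have no other dependence on $n,m,S,A,P$ or $r_e$.

\subsection{Computational complexity}
By \eqref{seven}, an iteration uses at most $21b$ trajectories, of which at most $9b$ are interactions. Each trajectory needs one policy computation and $\mathcal O(H)$ evaluations of reward gradients or of products $\nabla^2r_yv$. The linear dependence on $H$ in \cite[Theorem 6.2]{mao} is thus retained, and the growing inner loop is removed. Every reward the learner acts on is within $2\varrho$, in supremum norm, of the segment between $r_{x_k}$ and $r_{x_{k+1}}$. In particular, it is bounded by $G+1$.

\subsection{Convergence rate}
\begin{theorem}\label{upper}
Under Assumptions \ref{smooth} and \ref{convex}, there are $\kappa,\eta_0\in[1/C,1]$ with the following property. For integers $1\le b\le K$, run Algorithm \ref{alg} with
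\[
J=\lceil2\log_2(2bK)\rceil,\quad b_0=\lceil(bK)^{1/3}\rceil,\quad \beta=\frac{b^{1/3}}{K^{2/3}},\quad \eta=\eta_0\min\Big\{1,\frac{\sqrt{b\beta}}{J^2}\Big\},\quad \alpha=\kappa\eta.
\]
It uses at most $12bK$ interactions, and
\[
\frac1K\sum_{k=0}^{K-1}\E\Big[\Gap(x_{k+1})^2+\|y_k-y^*(x_k)\|^2\Big]\le C\Big(\frac1K+\frac{\log^2(2bK)}{(bK)^{2/3}}\Big).
\]
\end{theorem}
The choice $b=1$ gives $\widetilde{\mathcal O}(K^{-2/3})$, and $b=\lceil\sqrt K\rceil$ gives $\widetilde{\mathcal O}(1/K)$. In both cases a uniformly random iterate has error $\widetilde{\mathcal O}(N^{-2/3})$ after $N$ interactions.

\begin{corollary}\label{access}
(i) If the law of the demonstrations in \eqref{L} is held fixed, as in the derivation in \cite{mao}, the bound of Theorem \ref{upper} is attained using only unperturbed demonstrations.
(ii) If $r_x$ is linear in $x$, the bound is attained by interacting only through model rewards $r_{x'}$ with $\dist(x',\Theta_l)\le2\varrho$. In this case $C$ is also polynomial in $n$.
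\end{corollary}

The next result improves the exponent $1/4$ in \cite[Corollary 6.4]{mao}.
\begin{corollary}\label{policy}
If $r_y$ is linear in $y$ and $b=1$, then
\[
\frac1K\sum_{k<K}\E\sup_{y\in\Theta_e}\big|\Phi(r_{x_k}+r_{y_k},r_y)-\Phi(r_{x_k}+r_e,r_y)\big|\le\lambda+\frac{C\log(2K)}{K^{1/3}}.
\]
\end{corollary}
A regularization term has to appear, since the supremum equals $\lambda\|y^*(x)\|$ at the exact lower-level solution.

\subsection{Optimality}
\begin{theorem}\label{lower}
There are absolute constants $G_0,n_0$, and for every $B>0$ a constant $c_B>0$, such that the following holds for all $n\ge n_0$ and $N\ge1$. There is a finite game with $H=m=\lambda=\mu=1$, whose reward models are $C^4$ with derivatives up to order four bounded by $G_0$, and which satisfies Assumptions \ref{smooth} and \ref{convex} with $G=G_0$ for every $r_e$. For every randomized learner that makes $N$ adaptive interactions with $\|r\|_\infty\le B$ and outputs $\hat x\in\Theta_l$, some $r_e$ gives
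\[
\E\,\Gap(\hat x)^2\ge c_B\min\{n/N,\ N^{-2/3}\}.
\]
\end{theorem}
With $B=G_0+1$, this class of learners contains Algorithm \ref{alg}. For $n\ge N^{1/3}$ the two theorems match up to $\mathcal O(\log^2N)$.

\section{Conclusion}
The optimal dimension-free exponent for bi-level IIRL is $2/3$. Although the learner cannot replay or reweight the expert's behavior, small reward perturbations supply what variance reduction needs. No choice of uniformly bounded rewards improves the exponent.

\appendix
\section{Fundamental result for the policy}
Put $R_0=1/(H(H+1))$.
\begin{lemma}\label{holo}
For every bounded real $u$, the maps $z\mapsto\Psi(u+z)$ and $z\mapsto\Phi(u+z,g)$ extend holomorphically to complex functions $z$ with $\|z\|_\infty<R_0$. On this ball, $\|\Phi(u+z,g)\|\le eH\|g\|_\infty$. Moreover, $D\Psi(u)[c]=\Phi(u,c)$, and $\dot\Phi(u;c,g)=\dot\Phi(u;g,c)$ for scalar $c,g$.
\end{lemma}
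\begin{proof}
Set $\Delta_H=0$ and define
\[
\xi_h=z+\gamma P\Delta_{h+1},\qquad \Delta_h(s)=\operatorname{Log}\E_{a\sim\pi_h[u](\cdot|s)}e^{\xi_h(s,a)}.
\]
The exponential maps each disc $\{|\xi|\le r\}$ with $r<1$ onto a convex subset of the right half-plane. This is the classical convexity criterion for conformal maps, since $\operatorname{Re}(1+\xi\exp''\xi/\exp'\xi)=1+\operatorname{Re}\xi>0$. Hence $\|\Delta_h\|_\infty\le\|\xi_h\|_\infty$ whenever the latter is below $1$. By backward induction, both are at most $(H-h)\|z\|_\infty<1/2$. Both are holomorphic in $z$, as compositions of bounded linear maps and pointwise holomorphic functions.

For real $z$ we have $\xi_h=Q_h^{u+z}-Q_h^u$ and $\Delta_h=V_h^{u+z}-V_h^u$. Therefore
\[
\Psi(u+z)=\Psi(u)+\E_{P_0}\Delta_0,\qquad
\Phi(u+z,g)=\E^{\pi[u]}\Big[e^{\sum_h(\xi_h(s^h,a^h)-\Delta_h(s^h))}g(\zeta)\Big].
\]
These formulas define the extensions. The exponent has modulus at most $H(H+1)\|z\|_\infty<1$, which gives the bound.

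At $z=0$, the recursion gives $D\Delta_h[c]=\E_{\pi_h[u]}(c+\gamma PD\Delta_{h+1}[c])$. Unrolling it yields $D\Psi(u)[c]=\Phi(u,c)$. Thus $\dot\Phi(u;c,g)=D^2\Psi(u)[c,g]$, which is symmetric.
\end{proof}

\section{Proof of Lemma \ref{field}}
By Lemma \ref{holo} and Cauchy's estimates, the first two derivatives of $u\mapsto\Phi(u,g)$ have norms at most $eH\|g\|_\infty/R_0$ and $4eH\|g\|_\infty/R_0^2$. By Assumption \ref{smooth}, the functions $r_x,r_y,\nabla r_y$ are differentiable in their parameters in supremum norm.

Differentiating \eqref{L} gives the formula for $\D_y$. For a fixed scalar function $c'$, the symmetry in Lemma \ref{holo}, applied to each coordinate, gives $\nabla_x\Phi(\bar u,c')=\dot\Phi(\bar u;c',\nabla r_x)$. The same holds with $u^e$ in place of $\bar u$, and $\nabla_y\Phi(\bar u,c')=\dot\Phi(\bar u;c',\nabla r_y)$. Apply these identities to
\[
f=-\Phi(\bar u,r_l),\qquad \langle\nabla_yL,v\rangle=\Phi(\bar u,c)-\Phi(u^e,c)+\lambda\langle y,v\rangle,
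\]
and use $\nabla_yc=\nabla^2r_yv$. This gives $\D_x$ and $\D_v$.

All arguments of $\Phi$ and $\dot\Phi$ in these formulas are $C$-Lipschitz in $w$ in supremum norm. All except $u^e$ are bounded by $C$, and the Cauchy estimates do not depend on the first argument. Hence $\D,\nabla f,\nabla^2_{xy}L,\nabla^2_{yy}L$ are bounded by $C$ and $C$-Lipschitz. Also $\|\nabla_yf\|\le eHG^2/R_0=\mu R$, so $\|v^*\|\le R$.

By Assumption \ref{convex} and the implicit function theorem, $Dy^*=-[\nabla^2_{yy}L]^{-1}\nabla^2_{yx}L$. The formula for $\nabla F$ and the remaining Lipschitz bounds follow. \qed

\section{Properties of the approximation errors}
\begin{proof}[Proof of Lemma \ref{probe}]
The norm bound is immediate. Riesz's formula \cite{riesz} states that every trigonometric polynomial $T$ of degree at most $J$ satisfies
\[
T'(0)=\frac1{4J}\sum_{j=1}^{2J}\frac{(-1)^{j+1}}{\sin^2(\vartheta_j/2)}\,T(\vartheta_j).
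\]
Taking $T(\vartheta)=\sin J\vartheta$ shows that the node probabilities sum to one.

Let $p$ be the Taylor polynomial of degree $J$ of $\phi(t)=\Phi(u+tc/M,g)$ at $0$. Since $2\varrho\le R_0$, Cauchy's estimates give $\|\phi-p\|\le eH\|g\|_\infty2^{-J}$ on $[-\varrho,\varrho]$. The mean of the probe is $(JM/\varrho)\E_j[(-1)^{j+1}\phi(\varrho\sin\vartheta_j)]$. With $p$ in place of $\phi$, Riesz's formula for $T(\vartheta)=p(\varrho\sin\vartheta)$ shows that this equals $Mp'(0)=\dot\Phi(u;c,g)$. The remainder contributes the stated bias.
\end{proof}

\begin{proof}[Proof of Lemma \ref{est}]
The function $c$ is $M_0$-Lipschitz in $w$, and both $\|c\|_\infty$ and $\|c+r_l\|_\infty$ are at most $M_0$. Thus each $u_i$ is $(2G+1)$-Lipschitz, so the bound $M$ in $\hat\Delta$ is valid. Each $g_i$ is bounded by $CJ$ and is $CJ$-Lipschitz. With Lemma \ref{probe}, this proves both norm bounds and gives $\|\E_j\D^j-\D\|\le CJ2^{-J}$.

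Given $j$, the mean of $\hat\D$ is $\D^j$. Moreover,
\[
\Phi(u_i',g_i')-\Phi(u_i,g_i)=\Phi(u_i',g_i'-g_i)+\int_0^1\dot\Phi\big(u_i+\tau(u_i'-u_i);u_i'-u_i,g_i\big)\,d\tau.
\]
By Lemma \ref{probe}, the mean of $\hat\Delta$ given $j$ is therefore within $CJ^22^{-J}$ of $\D^j(w')-\D^j(w)$. Average over $j$.
\end{proof}

\section{Proof of Theorem \ref{upper} and its corollaries}
For $0\le k<K$, put $e_k=d_k-\D(w_k)$ and
\begin{gather*}
E_k=\|e_k\|,\qquad X_k=\|x_{k+1}-x_k\|/\alpha,\qquad \varepsilon_k=\|d_k^x-\nabla F(x_k)\|,\\
Y_k=\|y_k-y^*(x_k)\|,\qquad Z_k=\|v_k-v^*(x_k)\|.
\end{gather*}
We write $\|\cdot\|_2$ for the Euclidean norm of such a sequence.

\textbf{A pathwise bound.} Let $\eta\le1/\ell$ and $\kappa\le1$. An exact gradient step on $L(x_k,\cdot)$ contracts by the factor $1-\eta\mu$ and fixes $y^*(x_k)$. The map $v\mapsto v-\eta\D_v(x_k,y^*(x_k),v)$ contracts by the same factor and fixes $v^*(x_k)$. Projections are nonexpansive, so
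\begin{align*}
Y_{k+1}&\le(1-\eta\mu)Y_k+\eta(E_k+\ell\kappa X_k),\\
Z_{k+1}&\le(1-\eta\mu)Z_k+\eta(E_k+\ell Y_k+\ell\kappa X_k).
\end{align*}
For nonnegative sequences, $A_{k+1}\le(1-\eta\mu)A_k+\eta B_k$ implies $\|A\|_2\le A_0/\sqrt{\eta\mu}+\|B\|_2/\mu$, by Young's convolution inequality. Since $\varepsilon_k\le E_k+\ell(Y_k+Z_k)$, we get
\begin{equation}\label{track}
\|Y\|_2+\|Z\|_2+\|\varepsilon\|_2\le C_1\big(\eta^{-1/2}+\|E\|_2+\kappa\|X\|_2\big),
\end{equation}
where $1\le C_1\le C$ does not depend on $\kappa$ or $\eta$.

The projection satisfies $\langle d_k^x,x_{k+1}-x_k\rangle\le-\alpha X_k^2$. As $\ell\alpha\le1$,
\[
F(x_{k+1})\le F(x_k)-\tfrac\alpha2X_k^2+\alpha X_k\varepsilon_k\le F(x_k)-\tfrac\alpha4X_k^2+\alpha\varepsilon_k^2.
\]
Since $|F|\le HG$, summing gives $\|X\|_2\le\sqrt{8HG/\alpha}+2\|\varepsilon\|_2$. Fix $\kappa=1/(4C_1)$. Together with \eqref{track}, this bounds the norms of $X,Y,Z,\varepsilon$ by $C(\eta^{-1/2}+\|E\|_2)$.

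Next, $-d_k^x-(x_{k+1}-x_k)/\alpha\in\mathcal N_{\Theta_l}(x_{k+1})$, so $\Gap(x_{k+1})\le\varepsilon_k+2X_k$. Because $\D_y$ and $\D_v$ vanish at $(x_k,y^*(x_k),v^*(x_k))$, we also have $\|w_{k+1}-w_k\|/\eta\le X_k+2E_k+2\ell(Y_k+Z_k)$. Therefore
\begin{equation}\label{path}
\sum_{k<K}\Big(\Gap(x_{k+1})^2+Y_k^2+\frac{\|w_{k+1}-w_k\|^2}{\eta^2}\Big)\le C\Big(\frac1\eta+\|E\|_2^2\Big).
\end{equation}

\textbf{The estimation error.} The update of $d_k$ gives
\[
e_{k+1}=(1-\beta)e_k+(1-\beta)\big(\bar\Delta-\D(w_{k+1})+\D(w_k)\big)+\beta\big(\bar\D-\D(w_{k+1})\big).
\]
Condition on the past, which determines $w_{k+1}$, and split the last two terms into mean and noise. Lemma \ref{est} and the inequality $\|(1-\beta)e+a\|^2\le(1-\beta)\|e\|^2+\|a\|^2/\beta$ yield
\[
\E E_{k+1}^2\le(1-\beta)\E E_k^2+\frac{CJ^44^{-J}}\beta+\frac Cb\Big(J^4\E\|w_{k+1}-w_k\|^2+\beta^2J^2\Big).
\]
Also $\E E_0^2\le CJ^2/b_0+CJ^44^{-J}$. Sum over $k$, divide by $\beta$, and use \eqref{path} and $J^4\eta^2/(b\beta)\le\eta_0^2$:
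\[
\E\|E\|_2^2\le C_2\eta_0^2\Big(\frac1\eta+\E\|E\|_2^2\Big)+CK\Big(\frac{J^2}{b_0\beta K}+\frac{\beta J^2}b+\frac{J^44^{-J}}{\beta^2}\Big).
\]
Here $C_2\le C$ does not depend on $\eta_0$. Take $\eta_0=\min\{1,1/\ell,(2C_2)^{-1/2}\}$ and absorb the term $\E\|E\|_2^2$ on the right.

The parameters satisfy $\beta K=(bK)^{1/3}$, $\beta/b=(bK)^{-2/3}$, $\beta^{-2}\le(bK)^{4/3}$ and $J^24^{-J}\le4\cdot2^{-J}\le(bK)^{-2}$. So each term in the last bracket is at most $J^2(bK)^{-2/3}$. Finally, $1/(\eta K)\le C(1/K+J^2(bK)^{-2/3})$. Substituting into \eqref{path} proves the bound. The number of interactions is at most $9bK+3b_0\le12bK$. \qed

\begin{proof}[Proof of Corollary \ref{access}]
(i) Now $\Phi(u^e,\cdot)$ is a fixed linear map of norm at most $H$. Delete the first term of $\D_x$ and the probes of the two remaining terms containing $u^e$, since the quantities they estimate vanish. The proof is otherwise unchanged.

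(ii) By symmetry, $\dot\Phi(u^e;c,\nabla r_x)=\E_\iota\dot\Phi(u^e;\partial_\iota r_x,\,nc\,\mathbf e_\iota)$, where $\mathbf e_\iota$ is a uniformly random coordinate vector. Use this form in \eqref{seven}, drawing $\iota$ together with $j$. Lemma \ref{est} then holds with $Cn$ in place of $C$. By linearity, each of the two nested perturbations is a shift of $x$ of length at most $\varrho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{policy}]
By Lemma \ref{field}, the supremum equals $\|\nabla_yL(x_k,y_k)-\lambda y_k\|\le\ell Y_k+\lambda$. Apply Theorem \ref{upper} and Jensen's inequality.
\end{proof}

\section{Proof of Theorem \ref{lower}}
We hide a leaf in a binary tree of depth $T$ and build a landscape of slope $\delta\lesssim1/T$ whose approximate stationary points all lie near that leaf. We then realize the landscape by an expert, in such a way that each level of the tree costs $\Omega(\delta^{-2})$ interactions.

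Notation in this appendix is local. The constants $c,C>0$ are absolute. We assume that $\delta$ is below a small absolute constant, that $T\delta\le1/8$, and that $1\le T\le c_0n$ for a small absolute $c_0$.

\subsection{A tube around a tree}
For the binary strings $j$ of length at most $T$, choose unit vectors $e_j\in\R^{n-1}$ with $|\langle e_j,e_k\rangle|\le10^{-4}$ for $j\ne k$. Require exact orthogonality when $j\neq k$ are within distance two in the binary tree. A greedy choice works for $n\ge n_0$. Indeed, a random unit vector orthogonal to at most nine given vectors violates one inequality with probability at most $2e^{-cn}$, and there are fewer than $2^{T+1}$ inequalities.

For each child $k$ of $j$, join $e_j$ to $e_j+e_k$ and $e_j+e_k$ to $e_k$. Translate the resulting tree so that its root $o$ is the origin, and let $V$ be its vertex set. The tree has these properties:
\begin{itemize}
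\item Edges have length one. The at most three edge directions at a vertex are orthonormal.
\item Nonadjacent vertices are more than $1.41$ apart, and all vertices have norm below $1.8$.
\item A vertex is at distance at least $0.99$ from every edge not containing it.
\end{itemize}
For orthonormal $e_j$ the three distance bounds would be $\sqrt2,\sqrt3,1$, and near-orthogonality changes squared distances by at most $12\cdot10^{-4}$.

Let $d$ be the graph distance on $V$. For $\omega,v\in V$, put
\[
p_v^\omega=\delta\big(d(v,\omega)-d(o,\omega)\big)\in[-\tfrac14,\tfrac14].
\]
Fix the following smooth functions with values in $[0,1]$.
\begin{itemize}
\item $\chi$ satisfies $\chi(a)+\chi(1-a)=1$ and vanishes for $a\ge0.55$. Set $\rho=\min\{0.01,1/(8\|\chi'\|_\infty)\}$ and $\rho_1=\rho^2/100$.
\item $\beta_v$ is a fixed radial bump centered at $v$. It equals $1$ within distance $0.6$ and $0$ beyond distance $0.7$.
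\item $\kappa$ equals $0$ up to $\rho^2/4$ and $1$ from $\rho^2/2$ on, with $\kappa'>0$ in between.
\end{itemize}
For $\xi\in\R^{n-1}$ and adjacent vertices $w\sim v$, let $a_{vw}=\langle\xi-v,w-v\rangle$, so that $a_{wv}=1-a_{vw}$. Let $\varepsilon_w$ be independent variables with a fixed smooth even density supported in $[-\rho_1,\rho_1]$. Define
\begin{gather*}
\chi_v=\beta_v^2\prod_{w\sim v}\chi(a_{vw}),\qquad m_v=\E\max\{0,\max_{w\sim v}(a_{vw}+\varepsilon_w)\},\qquad W_v=\|\xi-v\|^2-m_v^2,\\
\ell_v^\omega=p_v^\omega+\sum_{w\sim v}(p_w^\omega-p_v^\omega)a_{vw},\qquad P^\omega=\sum_v\chi_v\ell_v^\omega,\\
W=1-\sum_v\chi_v\,(1-\kappa(W_v)),\qquad \psi=3-6(1-4\|\xi\|^2)_+^6.
\end{gather*}
The function $P^\omega$ interpolates the values $p^\omega_v$, and $W$ is a wall around the tree. Near any point, at most two $\beta_v$ are nonzero. Each term is a fixed smooth function of $\|\xi-v\|^2$ and at most three unit linear forms, with bounded coefficients. So $|P^\omega|\le1$, and $P^\omega,W,\psi$ have derivatives up to order four bounded by $C$. Let $U$ be the open $\rho$-neighborhood of the tree.

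\begin{lemma}\label{tube}
We have $0\le W\le1$, with $W=1$ outside $U$ and $W=0$ for $\|\xi\|\le\rho/2$. If $\xi\in U$ and $v$ is a nearest vertex, then:
\begin{enumerate}
\item[(a)] $\|\nabla P^\omega\|\le C\delta$.
\item[(b)] $\langle\nabla\psi,\xi-v\rangle\ge0$ and $\langle\nabla W,\xi-v\rangle\ge0$. The latter is at least $c$ if $W\in[1/40,1/4]$.
\item[(c)] If $\|\xi-\omega\|\ge0.4$ and $\tau\ge0$, then $\|\nabla P^\omega+\tau\nabla W\|\ge\delta/2$. For $\omega=o$, this also holds with $P^o+\psi$ in place of $P^o$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar m_v=\max\{0,\max_wa_{vw}\}$, so that $|m_v-\bar m_v|\le\rho_1$. Where $\chi_v\ne0$, the quantity $\|\xi-v\|^2-\bar m_v^2$ is the squared distance to a point of the tree. Outside $U$ this gives $W_v\ge\rho^2-2\rho_1$, and hence $W=1$.

The gradient $\nabla\psi$ is a nonnegative multiple of $\xi$. It vanishes unless $\|\xi\|<1/2$, in which case the nearest vertex is $o$. This proves the first claim of (b). We split $U$ into two zones.

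\emph{Edge zone: all vertices are at distance at least $0.4$.} Here $\xi=v+a(w-v)+\xi^\perp$ for an edge $[v,w]$, with $\xi^\perp$ orthogonal to the edge, $\|\xi^\perp\|<\rho$ and $0.39<a<0.61$. Locally, $\chi_v=\chi(a)$, $\chi_w=1-\chi(a)$, and all other weights vanish. Also $m_v=a$ and $m_w=1-a$. Hence $W=\kappa(\|\xi^\perp\|^2)$, which gives (b).

The affine functions $\ell_v^\omega$ and $\ell_w^\omega$ agree on the edge, so they differ at $\xi$ by at most $4\delta\rho$. This gives (a), and
\[
|\partial_aP^\omega-(p_w^\omega-p_v^\omega)|\le4\delta\rho\|\chi'\|_\infty\le\delta/2.
\]
Since $\partial_aW=0$, we obtain (c). On an edge at the root, $P^o$ and $\psi$ are both nondecreasing away from the root, so adding $\psi$ preserves the bound.

\emph{Vertex zone: $\|\xi-v\|<0.4$.} Here $\chi_v=1$ and all other weights vanish. So $P^\omega=\ell_v^\omega$, which gives (a), and $W=\kappa(W_v)$. In particular, $W=0$ for $\|\xi\|\le\rho/2$.

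Number the neighbors $w_1,w_2,\dots$, and put $a_i=a_{vw_i}$ and $a_0=0$. Let $\varpi_i$ be the probability that entry $i$ attains the maximum in the definition of $m_v$, where entry $0$ is the constant $0$. Then
\[
g:=\tfrac12\nabla W_v=\xi-v-m_v\sum_{i\ge1}\varpi_i(w_i-v).
\]
If $\varpi_i>0$, then $a_i\ge\bar m_v-2\rho_1$ and $|a_i-m_v|\le3\rho_1$. Consequently, wherever $\kappa'(W_v)>0$,
\[
\langle g,\xi-v\rangle=W_v+m_v\Big(m_v-\sum_{i\ge0}\varpi_ia_i\Big)\ge\frac{\rho^2}4-3\rho_1\ge\frac{\rho^2}5 .
\]
This proves (b), and shows that $\|g\|\ge\rho^2/2$ at such points.

For (c) we have $v\ne\omega$. Let $w_1$ be the neighbor toward $\omega$, and put $g_i=\langle g,w_i-v\rangle=a_i-m_v\varpi_i$. The gradient $\nabla P^\omega$ has component $-\delta$ along $w_1-v$ and $+\delta$ along the other edges. Suppose that $\|\nabla P^\omega+\tau'g\|<\delta/2$, where $\tau'=2\tau\kappa'(W_v)$. Then $\tau'>0$ and $\tau'\|g\|<3\delta$, so $\tau'<6\delta/\rho^2$. Comparing components gives
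\[
g_1>\rho^2/12,\qquad g_i<-\rho^2/12\quad(i\ge2).
\]
If $\varpi_i>0$ for some $i\ge2$, then $g_i\ge-3\rho_1$, a contradiction. So either $\varpi_1=1$ and $g_1\le3\rho_1$, or $\varpi_0>0$ and $g_1\le\bar m_v\le2\rho_1$. Both contradict the bound on $g_1$. Finally, $\nabla\psi=0$ in the vertex zone of every $v\ne o$.
\end{proof}

\subsection{A landscape without other stationary points}
We work on the ball $\mathcal X=\{x=(\xi,t):\|\xi\|^2+(t-50)^2\le50^2\}$ and rescale at the end. Fix smooth functions $\theta,q,Z$ of one variable such that:
\begin{itemize}
\item $\theta(t)=0$ for $t\le10$, $\theta(t)=1$ for $t\ge40$, and $0\le\theta'\le1/20$;
\item $q$ is convex, $q(t)=t$ for $t\le40$, and $q'(t)=4$ for $t\ge41$;
\item $Z$ is convex, $Z=0$ on $(-\infty,0]$, and $Z'=2$ on $[1,\infty)$.
\end{itemize}
Define
\[
h=200W+(1-\theta(t))(P^o+\psi),\qquad E^\omega(x)=q(t)-Z(t-h)+\theta(t)P^\omega(\xi).
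\]
Only the last term of $E^\omega$ depends on $\omega$.

\begin{lemma}\label{land}
If $x\in\mathcal X$ and $\dist(0,\nabla E^\omega(x)+\mathcal N_{\mathcal X}(x))<\delta/4$, then $\|\xi-\omega\|<0.4$.
\end{lemma}
\begin{proof}
Write $Z'=Z'(t-h)\in[0,2]$. There is $\nu\ge0$, equal to zero unless $x\in\partial\mathcal X$, such that
\begin{align}
\|Z'\nabla_\xi h+\theta\nabla P^\omega+\nu\xi\|&<\delta/4,\label{kx}\\
|q'-Z'(1-\partial_th)+\theta'P^\omega+\nu(t-50)|&<\delta/4.\label{kt}
\end{align}
Note that $|P^o+\psi|\le4$, $|\partial_th|\le1/5$ and $|\theta'P^\omega|\le1/20$. For $t\le10$ we have two further facts:
\begin{equation}\label{root}
h>-1\ \Rightarrow\ \|\xi\|\ge\rho/2,\qquad\qquad \rho/2\le\|\xi\|<0.4\ \Rightarrow\ \langle\nabla_\xi h,\xi\rangle\ge c.
\end{equation}
The first holds because $W=0$ and $\psi\le-2.9$ when $\|\xi\|\le\rho/2$. For the second, $\langle\nabla\psi,\xi\rangle\ge288(0.36)^5\|\xi\|^2$, the wall contributes a nonnegative amount, and $P^o=\ell_o^o$ contributes $\mathcal O(\delta)$.

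\emph{Case $\nu>0$.} If $\|\xi\|\ge3$, then $E^\omega=q(t)$ near $x$. So \eqref{kx} gives $\nu=\mathcal O(\delta)$, which contradicts \eqref{kt}. Otherwise $t>99.9$ or $t<0.1$. If $t>99.9$, the expression in \eqref{kt} is at least $2$.

If $t<0.1$, then \eqref{kt} reads $|1-Z'-\nu(50-t)|<\delta/4$. Thus $Z'<2$, so $h>-1$ and $\|\xi\|\ge\rho/2$. If also $Z'>0$, then $h<0.1$, so $\psi<1.1$ and $\|\xi\|<0.4$. Take the inner product of the vector in \eqref{kx} with $\xi$ and use \eqref{root}. Whether or not $Z'=0$, this gives $Z'+\nu=\mathcal O(\delta)$, which again contradicts \eqref{kt}.

\emph{Case $\nu=0$.} By \eqref{kt}, $Z'\ge1/2$. So $h<t\le100$, which implies $W<1$ and $\xi\in U$. Suppose that $t<40$. Then \eqref{kt} also gives $Z'<2$, so $t-1<h<t$.
\begin{itemize}
\item If $t<10$, then \eqref{kx} gives $\|\nabla_\xi h\|<\delta/2$. This contradicts \eqref{root} when $\|\xi\|<0.4$, and Lemma \ref{tube}(c) otherwise.
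\item If $10\le t<40$, then $5<200W<44$. By Lemma \ref{tube}(a) and (b), the vector in \eqref{kx} has inner product at least $c-C\delta$ with $\xi-v$. This contradicts \eqref{kx}.
\end{itemize}
Hence $t\ge40$. Now \eqref{kx} reads $\|200Z'\nabla W+\nabla P^\omega\|<\delta/4$, and Lemma \ref{tube}(c) gives the claim.
\end{proof}

\subsection{Realizing the landscape in a game}
By the definition of $P^\omega$, we can write
\[
\theta P^\omega=\sum_{v\in V}\sum_{i=0}^3\beta_v^2\,\Lambda_{vi}(x)\,p^\omega_{w(v,i)}.
\]
Here $w(v,\cdot)$ lists $v$ and its neighbors, padded with zero coefficients if necessary. The smooth coefficients $\Lambda_{vi}$ do not depend on $\omega$. They satisfy $|\Lambda_{vi}|\le3$ on the support of $\beta_v$, and $\sum_i\beta_v^2\Lambda_{vi}=\theta\chi_v$. For $\varsigma=\pm1$, set
\[
\phi_{vi\varsigma}=\beta_v(1+\varsigma\Lambda_{vi})/4\in[-1,1],\qquad\text{so that}\qquad \phi_{vi+}^2-\phi_{vi-}^2=\beta_v^2\Lambda_{vi}/4.
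\]
Let $k_0=\artanh\frac12$ and $b(\phi)=\artanh(\phi/\sqrt{1+\phi^2/4})$. The addition formula for $\tanh$ gives
\begin{equation}\label{tanh}
\tfrac12\big[\tanh(k_0+b(\phi))+\tanh(k_0-b(\phi))\big]=\tfrac12-\tfrac38\phi^2.
\end{equation}

\textbf{The game.} Take $H=1$, $A_l=\{\pm1\}$ and $A_e=\{\pm1\}^V$, with counting measure. A state consists of a \emph{color} and an independent uniform \emph{tag} in $\{1,\dots,M\}$. There are sixteen colors $(V',i,\varsigma)$, where $V'$ is the set of vertices of even depth or the set of those of odd depth. Each has probability $\epsilon$, and a further color $0$ has the remaining probability.

Put $\epsilon_0=3\epsilon/32$, $r_l=-a_l$, $r_y=ya_l$, $\lambda=1$, and
\[
r_x=\begin{cases}\sum_{v\in V'}b(\phi_{vi\varsigma}(x))\,(a_e)_{w(v,i)}&\text{in color }(V',i,\varsigma),\\[1mm]
(a_e)_o\artanh\Gamma_0(x)&\text{in color }0,\end{cases}
\]
where $\Gamma_0=\frac{\epsilon_0}{1-16\epsilon}\big(q-Z(t-h)-\frac\theta2\sum_v\chi_v\big)$. Fix the absolute constant $\epsilon\le1/32$ so that $|\Gamma_0|\le1/2$ on $\mathcal X$. The bumps $\beta_v$ with $v\in V'$ have disjoint supports. Hence $r_x$ and its derivatives up to order four are bounded by $C$.

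Let $\Gamma(x)=\E^{\pi[r_x+r_e]}a_l$. Since $r_x$ does not involve $a_l$, we have $f=\tanh y$ and $\partial_yL=\tanh y+y-\Gamma(x)$. As $|\Gamma|\le1$, Assumption \ref{convex} holds with $\mu=1$ for every $r_e$. Moreover,
\begin{equation}\label{FG}
\nabla F(x)=\frac{\nabla\Gamma(x)}{1+\cosh^2y^*(x)},\qquad 1+\cosh^2y^*(x)\le4.
\end{equation}

\textbf{The expert.} Given $\omega$, draw for each tag an independent pair $\sigma,z\in\{\pm1\}^V$. The vector $\sigma$ is uniform. The coordinates of $z$ are independent of each other and of $\sigma$, with $\Pr(z_v=-1)=\frac12+p_v^\omega$. Thus $\sigma$ and the coordinatewise product $\sigma z$ are the two shares of a one-time pad.

In color $(V',i,\varsigma)$, the \emph{favored} actions are $(+1,\sigma)$ and $(-1,\sigma z)$, and $r_e=-\varsigma k_0a_l$ on them. In color $0$ they are $(+1,\mathbf 1)$ and $(-1,-\mathbf 1)$, with $r_e=0$. On all other actions, $r_e=-R_e$.

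In the \emph{ideal experiment}, $R_e=\infty$ and a fresh pair $(\sigma,z)$ is drawn in every interaction. We compute $\Gamma$ there. In color $(V',i,\varsigma)$, at most one $\phi=\phi_{vi\varsigma}(x)$ is nonzero. With $w=w(v,i)$, the mean of $a_l$ given $(\sigma,z)$ is
\[
\tanh\big(-\varsigma k_0+b(\phi)\sigma_w(1-z_w)/2\big).
\]
By \eqref{tanh}, its average is $-\varsigma/2+\frac38\varsigma\phi^2(\frac12+p_w^\omega)$. The sum over the sixteen colors is $\frac3{32}(\theta P^\omega+\frac\theta2\sum_v\chi_v)$. In color $0$ the mean is $\Gamma_0$. So in the ideal experiment,
\begin{equation}\label{ideal}
\Gamma=\epsilon_0E^\omega.
\end{equation}

\subsection{The information in an interaction}
Let $Q_r^\omega$ be the law of one ideal interaction in which the learner acts on $r$.
\begin{lemma}\label{kl}
If $\|r\|_\infty\le B$, there are weights $\alpha_r(v)\ge0$ with $\sum_v\alpha_r(v)\le1$ such that, for all $\omega,\omega'\in V$,
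\[
\mathrm{KL}(Q_r^\omega\|Q_r^{\omega'})\le C_B\sum_v\alpha_r(v)(p_v^\omega-p_v^{\omega'})^2.
\]
The constant $C_B$ depends only on $B$.
\end{lemma}
\begin{proof}
The law of the state, and the law of the action in color $0$, do not depend on $\omega$. Fix a state $s$ of color $(V',i,\varsigma)$. Let $w_\pm(\sigma)=\exp(r(s,(\pm1,\sigma))\mp\varsigma k_0)$, which lies in $[1/B',B']$ with $B'=e^{B+1}$. Relative to the uniform law of $\sigma$, the action $(+1,\sigma)$ has density
\[
\E_z\frac{w_+(\sigma)}{w_+(\sigma)+w_-(\sigma z)}=\int_0^\infty w_+(\sigma)e^{-\tau w_+(\sigma)}\,\E_zg_\tau(\sigma z)\,d\tau,\qquad g_\tau=e^{-\tau w_-}.
\]
This density is at least $1/(1+B'^2)$.

For $I\subset V$, averaging over $z$ multiplies the Fourier--Walsh coefficient $\hat g_\tau(I)$ by $m_I^\omega=\prod_{v\in I}(-2p_v^\omega)$. Use $w_+e^{-\tau w_+}\le B'e^{-\tau/B'}$, the Cauchy--Schwarz inequality and Parseval's identity. The actions with $a_l=+1$ then contribute to the $\chi^2$ divergence at most
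\[
C_B\,\E_\tau\sum_{I\ne\emptyset}\hat g_\tau(I)^2(m_I^\omega-m_I^{\omega'})^2,
\]
where $\tau$ is exponential with mean $B'$. Every factor of $m_I^\omega$ has modulus at most $1/2$. Hence
\[
(m_I^\omega-m_I^{\omega'})^2\le4^{2-|I|}|I|\sum_{v\in I}(p_v^\omega-p_v^{\omega'})^2\le\frac4{|I|}\sum_{v\in I}(p_v^\omega-p_v^{\omega'})^2.
\]
The weights $\E_\tau\sum_{I\ni v}\hat g_\tau(I)^2/|I|$ do not depend on $\omega,\omega'$. They sum to at most one, because $|g_\tau|\le1$.

The actions with $a_l=-1$ are treated in the same way, since $\sigma z$ is uniform and independent of $z$. Average the weights over the two signs and the states, and use $\mathrm{KL}\le\chi^2$.
\end{proof}

\begin{lemma}\label{search}
There is $c_B'>0$ with the following property. Let $\omega$ be a uniformly random leaf, and suppose that $L_0:=c_B'/\delta^2\ge1$. A learner that identifies $\omega$ with probability at least $3/4$ from $N$ ideal interactions has $N\ge TL_0/16$.
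\end{lemma}
\begin{proof}
Say that an interaction with reward $r$ places mass $\alpha_r(v)$ on $v$. Fix $0\le i<T$. Let $\nu$ and $\nu'$ be the vertices given by the first $i$ and $i+1$ bits of $\omega$. Let $D_\nu$ consist of $\nu$ and its descendants. Condition on $\nu$.

For $v\notin D_\nu$ we have $p_v^\omega=p_v^\nu$. For $v\in D_\nu$ we have $|p_v^\omega-p_v^\nu|\le4\delta K_v$, where $K_v$ counts the further branchings on which the paths to $v$ and $\omega$ agree. Since $\Pr(K_v\ge k)\le2^{-k}$, we have $\E K_v^2\le3$. So for every $v$,
\begin{equation}\label{avg}
\E_\omega(p_v^\omega-p_v^\nu)^2\le48\delta^2.
\end{equation}

Stop the learner when the total mass on $D_\nu$ first reaches $L_0$, or after round $N$ if it never does. The mass on $D_\nu$ is then at most $2L_0$. Let $\mathbb P^\omega$ be the law of the stopped transcript, including the learner's random seed. The chain rule, Lemma \ref{kl} and \eqref{avg} give
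\[
\E_\omega\mathrm{KL}(\mathbb P^\nu\|\mathbb P^\omega)\le96C_B\delta^2L_0\le1/32
\]
for a suitable $c_B'$. We may use \eqref{avg} here because the masses are averaged under $\mathbb P^\nu$, which does not involve the remaining bits of $\omega$. Call \emph{null} the joint law under which the transcript has law $\mathbb P^\nu$ and is independent of those bits. By Pinsker's inequality, the true joint law is within $1/8$ of the null law in total variation.

Consider two events, both determined by $\omega$ and the stopped transcript.
\begin{itemize}
\item[(A)] The mass on $D_\nu$ reaches $L_0$, and at that time at least $L_0/2$ lies in $D_\nu\setminus D_{\nu'}$.
\item[(B)] The mass on $D_\nu$ never reaches $L_0$, and the learner's answer is outside $D_{\nu'}$.
\end{itemize}
For every stopped transcript, at least one of the two values of $\nu'$ makes (A) or (B) true. So their union has null probability at least $1/2$, and true probability at least $3/8$.

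Now average over $\nu$. Event (B) implies an error, so (A) has probability at least $1/8$. The expected mass on $D_\nu\setminus D_{\nu'}$ is therefore at least $L_0/16$. These sets are disjoint for different $i$, and the total mass is at most $N$.
\end{proof}

\subsection{Completion of the proof}
Take $T=\min\{\lfloor c_0n\rfloor,\lfloor N^{1/3}\rfloor\}$ and $\delta=c_B''\sqrt{T/N}$. Then $\delta\le T\delta\le c_B''$. For small $c_B''$, all earlier conditions on $\delta$ hold, and $N<TL_0/16$. Let $\omega$ be a uniformly random leaf. Given the output $\hat x=(\hat\xi,\hat t)$, let $\hat\omega$ be a leaf nearest to $\hat\xi$. By Lemma \ref{search}, $\Pr(\hat\omega\ne\omega)>1/4$ in the ideal experiment.

It remains to choose finite $M$ and $R_e$. A tag repeats with probability at most $N^2/M$. As $R_e\to\infty$, the probability of a non-favored action tends to zero uniformly over $\|r\|_\infty\le B$. For each color and each of the finitely many values of $(\sigma,z)$, the conditional mean of $a_l$ under $\pi[r_x+r_e]$ converges in $C^1(\mathcal X)$ to its ideal value. As $M\to\infty$, the frequencies of these values among the tags converge in probability to their means.

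We can therefore fix $M$ and $R_e$, depending only on $n,N,B$, so that:
\begin{itemize}
\item for every learner, the joint law of $\omega$ and the transcript is within $1/20$ of the ideal one in total variation;
\item with probability at least $19/20$, we have $\sup_{\mathcal X}\|\nabla\Gamma-\epsilon_0\nabla E^\omega\|\le\epsilon_0\delta/8$, by \eqref{ideal}.
\end{itemize}
With probability at least $3/20$, this gradient bound holds and $\hat\omega\ne\omega$. On that event $\|\hat\xi-\omega\|\ge0.4$, so Lemma \ref{land} and \eqref{FG} give
\[
\dist\big(0,\nabla F(\hat x)+\mathcal N_{\mathcal X}(\hat x)\big)\ge\epsilon_0\delta/32.
\]
Rescaling $\mathcal X$ to the unit ball multiplies this quantity by $50$, and the derivative bounds by at most $50^4$. Hence $\E\,\Gap(\hat x)^2\ge c\delta^2$ on average over $r_e$, and so for some fixed $r_e$. Since $\delta^2=(c_B'')^2T/N$, the theorem follows. \qed

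\section{Limitation}
We assume exact soft-optimal policies, as does the analysis in \cite{mao}, and we report no experiments. For nonlinear $r_x$ and a reacting expert, the learner must act on rewards slightly outside its model. The hard instances use dimension $n\gtrsim N^{1/3}$ and finite but very large expert rewards. Theorem \ref{upper} is uniform in both quantities, but faster rates may be possible with constants that depend on them. We do not know whether the factor $\log^2N$ is necessary.

\end{document}
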